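\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Usf}{{\mathsf U}}
\newcommand{\Ssf}{{\mathsf S}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Dsf}{{\mathsf D}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\qsf}{{\mathsf q}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Gc}{{\mathcal G}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\cv}{{\mathbf c}}
\newcommand{\mv}{{\mathbf m}}
\newcommand{\nv}{{\mathbf n}}
\newcommand{\yv}{{\mathbf y}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Capacity Region of Secure Aggregation with Uncoded Groupwise Keys}
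\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In information theoretic secure aggregation with user dropouts, $\Ksf$ users transmit to a server in two rounds, and at least $\Usf$ of them survive, where $1\leq\Usf<\Ksf$. The server must learn the sum of the inputs of the first-round survivors and nothing else. The keys are called uncoded and groupwise if they are independent and each is held by a group of $\Ssf$ users. Wan, Sun, Ji, Mi, and Caire determined the capacity region of this problem by a scheme based on interference alignment with random coefficients. This paper gives a short, self-contained proof of their entire theorem, over every finite field and with zero error and zero leakage. The new part is an explicit scheme. Each user is assigned an affine form, and each key is multiplied by the forms of the users who do not hold it. Security then follows from Lagrange interpolation, and decodability from a degree count for one univariate polynomial.
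\end{abstract}

\section{Introduction}

\subsection{Background on secure aggregation for federated learning}
A server in federated learning~\cite{mcmahan} improves a model by adding up updates that users compute from private data. An individual update may reveal the data behind it, and users may disconnect while the updates are being collected. Secure aggregation~\cite{bonawitz} addresses both difficulties. The users hide their updates with keys shared in advance, and those who remain connected help the server remove the masks from the sum.

\subsection{Information theoretic secure aggregation}
Zhao and Sun~\cite{zhaosun} asked for the smallest rates $\Rsf_1,\Rsf_2$ of the two rounds when at least $\Usf$ out of $\Ksf$ users survive. With arbitrarily correlated keys, the answer is $\Rsf_1=1$ and $\Rsf_2=1/\Usf$. Wan, Yao, Sun, Ji, and Caire~\cite{groupwise} required the keys to be independent, with one key for each group of $\Ssf$ users. They showed that the same rates remain achievable exactly when $\Ssf>\Ksf-\Usf$. Wan, Sun, Ji, Mi, and Caire~\cite{source} then found the capacity region for all $\Ssf$. Theirs is the only earlier proof of the full result that we know.

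Most of the work in~\cite{source} lies in the achievability. The groups containing user~$1$ receive random coefficient vectors, and the other groups receive alternating sums of these vectors. Four appendices justify this choice. They contain a sign identity proved by cases, a rank computation, a binomial inequality, and a Schwartz--Zippel argument that requires solving an allocation problem for balls and urns. The formal security proof is referred to~\cite{groupwise}, and the bound on $\Rsf_2$ to~\cite{zhaosun}.

More recent constructions concern other models. The scheme of~\cite{yi} is explicit and works over small fields, for a model with collusion and without dropouts. The scheme of~\cite{zhu} handles dropouts by Shamir and Staircase secret sharing, with coded keys exchanged among the users. Uncoded groupwise keys are used for gradient coding in~\cite{you}, again with random coefficients.

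\subsection{Main Contribution}
We reprove the theorem of~\cite{source} in its full range, $1\leq\Usf<\Ksf$ and $1\leq\Ssf\leq\Ksf$.
\begin{itemize}
\item For $\Ssf\geq2$ we give a new capacity-achieving scheme in which inputs and masks are polynomials. A user discards all the keys it lacks by one polynomial division, so there is no alignment condition to verify. The analysis rests on two short lemmas and uses no random choice of coefficients. A single identity then gives both decodability and security.
\item We include a complete converse. It is a condensed form of the arguments in~\cite{zhaosun,source}, and we claim no new idea for it.
\end{itemize}

The scheme draws on several known ideas. The two-round linear structure, with one sub-key for each member of a group, is taken from~\cite{groupwise,source}. Multiplying a group key by a polynomial that vanishes at the users outside the group is the device of Cramer, Damg{\aa}rd, and Ishai~\cite{cdi}, who use one variable. Our multivariate version is the interpolation basis of Chung and Yao~\cite{chungyao}. Sending part of a share and decoding layer by layer are familiar from communication efficient secret sharing~\cite{huang,staircase}. Grouping evaluation points by the value of a power of $x$ appears in locally recoverable codes~\cite{tamobarg}. Finally, the monomials that we exclude from the inputs play the role of the zero block in product-matrix minimum-bandwidth regenerating codes~\cite{rsk}. No result of these papers is assumed in the proof.

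\subsection{Paper Organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} states the theorem. The converse is in Section~\ref{sec:converse} and the scheme is in Section~\ref{sec:ach}. Section~\ref{sec:conclusion} concludes, and the Appendices prove the two lemmas.

\subsection{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and set $\binom{a}{b}=0$ for $a<b$. A \emph{group} is an $\Ssf$-element subset of $[\Ksf]$, and $\Vc$ always denotes a group. For a vector $\mv$ of nonnegative integers, $\yv^{\mv}=\prod_i y_i^{m_i}$ and $|\mv|=\sum_i m_i$. Entropies are taken to base $\qsf$, the size of the input field.

\section{System Model}
\label{sec:model}
The model is that of~\cite{groupwise,source}. Fix integers $1\leq\Usf<\Ksf$ and $1\leq\Ssf\leq\Ksf$, and a prime power $\qsf$. User $k\in[\Ksf]$ has an input $W_k$ that is uniform on $\F_{\qsf}^{\Lsf}$. Each group $\Vc$ has a key $Z_{\Vc}$ of any finite size, and user $k$ holds $Z_k=(Z_{\Vc}:k\in\Vc)$. All the $W_k$ and all the $Z_{\Vc}$ are mutually independent. For $\Ac\subseteq[\Ksf]$ we write $\Sigma_{\Ac}=\sum_{k\in\Ac}W_k$.

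{\it First round.} User $k$ sends a function $X_k$ of $(W_k,Z_k)$. The server hears from a set $\Uc_1$ of at least $\Usf$ users and announces this set. We write $X_{[\Ksf]}=(X_1,\ldots,X_{\Ksf})$.

{\it Second round.} User $j\in\Uc_1$ sends a function $Y_j^{\Uc_1}$ of $(W_j,Z_j)$, which may depend on $\Uc_1$. The server hears from a set $\Uc_2\subseteq\Uc_1$ of at least $\Usf$ users.

{\it Decoding.} For all such $\Uc_1$ and $\Uc_2$ we require
\begin{align}
H\big(\Sigma_{\Uc_1}\,\big|\,(X_k:k\in\Uc_1),(Y_j^{\Uc_1}:j\in\Uc_2)\big)=0. \label{eq:dec}
\end{align}

{\it Security.} Messages that were thought lost may still reach the server. For every such $\Uc_1$ we therefore require
\begin{align}
I\big(W_1,\ldots,W_{\Ksf};\,X_{[\Ksf]},(Y_j^{\Uc_1}:j\in\Uc_1)\,\big|\,\Sigma_{\Uc_1}\big)=0. \label{eq:sec}
\end{align}

{\it Objective.} A pair $(\Rsf_1,\Rsf_2)$ is achievable if, for some $\Lsf\geq1$, there are keys and messages satisfying~\eqref{eq:dec} and~\eqref{eq:sec} with $H(X_k)\leq\Rsf_1\Lsf$ and $H(Y_j^{\Uc_1})\leq\Rsf_2\Lsf$ for all $k$, $\Uc_1$, and $j\in\Uc_1$. The capacity region $\mathcal R^{\star}$ is the closure of the set of achievable pairs.

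\section{Main Result}
\label{sec:main}
Define
\begin{align}
\Nsf=\binom{\Ksf-1}{\Ssf-1},\qquad \Dsf=\binom{\Ksf-1}{\Ssf-1}-\binom{\Ksf-1-\Usf}{\Ssf-1}.
\end{align}

\begin{thm}[\cite{source}]
\label{thm:main}
Let $1\leq\Usf<\Ksf$ and let $\qsf$ be any prime power. If $\Ssf=1$, no scheme satisfies~\eqref{eq:dec} and~\eqref{eq:sec}. If $2\leq\Ssf\leq\Ksf$, then
\begin{align}
\mathcal R^{\star}=\left\{(\Rsf_1,\Rsf_2):\ \Rsf_1\geq\frac{\Nsf}{\Dsf},\ \Rsf_2\geq\frac{1}{\Usf}\right\}.
\end{align}
\end{thm}

Sections~\ref{sec:converse} and~\ref{sec:ach} prove the two directions. The numbers $\Nsf$ and $\Dsf$ have a simple meaning in each.
\begin{itemize}
\item In the converse they count keys. A user holds $\Nsf$ keys, and any $\Usf$ other users together hold $\Dsf$ of them.
\item In the scheme they count monomials. There are $\Nsf$ monomials of degree at most $\Ksf-\Ssf$ in $\Ssf-1$ variables. Those divisible by the $\Usf$-th power of the first variable correspond to the monomials of degree at most $\Ksf-\Ssf-\Usf$, so they number $\binom{\Ksf-1-\Usf}{\Ssf-1}$. Hence exactly $\Dsf$ of the $\Nsf$ monomials have degree less than $\Usf$ in the first variable.
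\end{itemize}

\section{Converse Proof of Theorem~\ref{thm:main}}
\label{sec:converse}
If $\Ac$ is a nonempty proper subset of $[\Ksf]$, then $\Sigma_{\Ac}$ is uniform and independent of $\Sigma_{[\Ksf]}$. Thus~\eqref{eq:sec} with $\Uc_1=[\Ksf]$ gives
\begin{align}
H(\Sigma_{\Ac}\,|\,X_{[\Ksf]})\geq H(\Sigma_{\Ac}\,|\,X_{[\Ksf]},\Sigma_{[\Ksf]})=H(\Sigma_{\Ac}\,|\,\Sigma_{[\Ksf]})=\Lsf. \label{eq:hidden}
\end{align}
Taking $\Ac=\Uc_1=\Uc_2=[\Usf]$ and using~\eqref{eq:dec}, we obtain
\begin{align*}
\Lsf\leq H(\Sigma_{[\Usf]}\,|\,X_{[\Ksf]})\leq H\big(Y_1^{[\Usf]},\ldots,Y_{\Usf}^{[\Usf]}\big)\leq\Usf\Rsf_2\Lsf,
\end{align*}
so $\Rsf_2\geq1/\Usf$.

To bound $\Rsf_1$, let $T_1,\ldots,T_{\Nsf}$ be the keys of user~$1$. For a set $\Uc$ of $\Usf$ other users, let $\Gc\subseteq[\Nsf]$ index the $\Dsf$ keys among these that some member of $\Uc$ holds, and write $T_{\Gc}=(T_i:i\in\Gc)$. By~\eqref{eq:dec} with $\Uc_1=\Uc\cup\{1\}$ and $\Uc_2=\Uc$, the input $W_1$ is determined by $X_1$ and $((W_j,Z_j):j\in\Uc)$. Apart from $T_{\Gc}$, the inputs and keys of $\Uc$ are jointly independent of $(W_1,Z_1,X_1)$. Therefore $H(W_1|X_1,T_{\Gc})=0$, and~\eqref{eq:hidden} with $\Ac=\{1\}$ yields
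\begin{align}
\Lsf\leq H(W_1|X_1)=I(W_1;T_{\Gc}|X_1)\leq I(W_1,X_1;T_{\Gc})\leq\sum_{i\in\Gc}\delta_i, \label{eq:cut}
\end{align}
where $\delta_i=I(W_1,X_1;T_i\,|\,T_1,\ldots,T_{i-1})$. The last step uses the chain rule. Since the keys are independent, $\delta_i=H(T_i)-H(T_i|W_1,X_1,T_1,\ldots,T_{i-1})$, and removing the keys outside $\Gc$ from the conditioning cannot increase this quantity.

Now average~\eqref{eq:cut} over all $\Uc$. By symmetry, each $i$ lies in $\Gc$ for a fraction $\Dsf/\Nsf$ of the choices. Hence
\begin{align*}
\Lsf\leq\frac{\Dsf}{\Nsf}\sum_{i\in[\Nsf]}\delta_i=\frac{\Dsf}{\Nsf}\,I(W_1,X_1;Z_1)=\frac{\Dsf}{\Nsf}\,I(X_1;Z_1|W_1)\leq\frac{\Dsf}{\Nsf}\,\Rsf_1\Lsf.
\end{align*}
For $\Ssf=1$ we have $\Dsf=0$, so no scheme exists. For $\Ssf\geq2$ we get $\Rsf_1\geq\Nsf/\Dsf$.

\section{Achievability Proof of Theorem~\ref{thm:main}}
\label{sec:ach}
We begin with the parameters of the example in~\cite{source}. The general proof does not depend on this illustration.

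\begin{example}[$(\Ksf,\Usf,\Ssf)=(5,2,3)$]
Here $\Nsf=6$ and $\Dsf=5$. Work over $\F_{11}$ and assign to user $j\in[5]$ the polynomial $\ell_j=1-j^2x^2-j^4y$. An input of $10$ symbols is written as
\begin{align*}
w_0(x)+w_1(x)y+w_2(x)y^2,\qquad \deg w_0<4,\quad \deg w_1<4,\quad \deg w_2<2.
\end{align*}
The key of a group $\Vc$ contains, for each $k\in\Vc$, a uniform polynomial $Z_{\Vc,k}(x)$ of degree less than $2$. User~$1$ adds to its input the mask
\begin{align*}
Z_{\{1,2,3\},1}\,\ell_4\ell_5+Z_{\{1,2,4\},1}\,\ell_3\ell_5+\cdots+Z_{\{1,4,5\},1}\,\ell_2\ell_3,
\end{align*}
and the other users do likewise. By Lemma~\ref{lem:basis} below, each mask is uniform among the polynomials of the above shape with degree bounds $6,4,2$ in place of $4,4,2$. So the first round costs $12$ symbols per user and reveals nothing.

In the second round, user $j$ reduces the sum of the surviving masks modulo $\ell_j$, by substituting $x^2=j^{-2}-j^2y$. Every key that it lacks disappears. The result has the form $h_0(x)+h_1(x)y+h_2(x)y^2$, and the user sends the $5$ symbols $h_0(\pm1/j)$, $h_1(\pm1/j)$, and $h_2(1/j)$.

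The server applies the same operations to the sum of the first-round messages and subtracts. This gives the same $5$ symbols for the desired sum $w_0+w_1y+w_2y^2$. The first two are $w_0(\pm1/j)$, so two users provide four values of $w_0$, which determine it. After removing the contribution of $w_0$, the server has four values of $w_1$. After removing that of $w_1$, it has two values of $w_2$. The rates are $(12/10,5/10)=(6/5,1/2)$.
\hfill$\square$
\end{example}

Now let $2\leq\Ssf\leq\Ksf$ be arbitrary. Take distinct nonzero elements $\alpha_1,\ldots,\alpha_{\Ksf}$ in a finite extension of $\F_{\qsf}$, and enlarge this extension to a finite field $\F$ over which every $1-\alpha_jx^{\Usf}$ splits into linear factors. Repeated factors are allowed. For each $j\in[\Ksf]$ and $r\in[\Usf]$, fix a divisor $p_{j,r}(x)$ of $1-\alpha_jx^{\Usf}$ of degree $r$. Divisors belonging to different users are coprime, because a root $\beta$ of $p_{j,r}$ satisfies $\beta^{\Usf}=1/\alpha_j$.

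Introduce $\Ssf-1$ variables $u$ and $\yv=(y_2,\ldots,y_{\Ssf-1})$, where $\yv$ is empty if $\Ssf=2$. Define
\begin{align}
\ell_j=1-\alpha_ju-\alpha_j^2y_2-\cdots-\alpha_j^{\Ssf-1}y_{\Ssf-1},\qquad g_{\Vc}=\prod_{j\in[\Ksf]\setminus\Vc}\ell_j. \label{eq:forms}
\end{align}
The following case of Chung--Yao interpolation is proved in Appendix~\ref{app:basis}.

\begin{lem}
\label{lem:basis}
For each $k\in[\Ksf]$, the $\Nsf$ polynomials $g_{\Vc}$ with $k\in\Vc$ form a basis of the polynomials in $\F[u,\yv]$ of total degree at most $\Ksf-\Ssf$.
\end{lem}

From now on we substitute $u=x^{\Usf}$. Let $\Pc\subseteq\F[x,\yv]$ be spanned by the $\Usf\Nsf$ distinct monomials
\begin{align*}
x^bu^a\yv^{\mv}=x^{b+\Usf a}\yv^{\mv},\qquad 0\leq b<\Usf,\quad a\geq0,\quad a+|\mv|\leq\Ksf-\Ssf.
\end{align*}
Let $\Pc_0\subseteq\Pc$ be spanned by those with $a<\Usf$. For a given $\mv$ this leaves $r_{\mv}=\min\{\Usf,\Ksf-\Ssf+1-|\mv|\}$ values of $a$. With the monomial count of Section~\ref{sec:main}, we get
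\begin{align}
\Pc_0=\Big\{\sum_{|\mv|\leq\Ksf-\Ssf}f_{\mv}(x)\yv^{\mv}:\ \deg f_{\mv}<\Usf r_{\mv}\Big\},\qquad\sum_{|\mv|\leq\Ksf-\Ssf}r_{\mv}=\Dsf. \label{eq:P0}
\end{align}
Take $\Lsf=\Usf\Dsf\,[\F:\F_{\qsf}]$ and identify $\F_{\qsf}^{\Lsf}$ with $\Pc_0$ by a fixed $\F_{\qsf}$-linear bijection. Every input, and every sum of inputs, is then an element of $\Pc_0$ and consists of $\Usf\Dsf$ symbols of $\F$.

{\it First round.} Let $Z_{\Vc}=(Z_{\Vc,k}:k\in\Vc)$, where the sub-keys $Z_{\Vc,k}$ are independent uniform polynomials in $\F[x]$ of degree less than $\Usf$. User $k$ sends
\begin{align}
X_k=W_k+M_k,\qquad M_k=\sum_{\Vc:\,k\in\Vc}Z_{\Vc,k}\,g_{\Vc}. \label{eq:X}
\end{align}
By Lemma~\ref{lem:basis}, the polynomials $x^bg_{\Vc}$ with $0\leq b<\Usf$ and $k\in\Vc$ form a basis of $\Pc$. Thus $M_k$ is uniform on $\Pc$. The message $X_k\in\Pc$ consists of $\Usf\Nsf$ symbols of $\F$, which gives $\Rsf_1=\Nsf/\Dsf$.

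{\it Second round.} As a polynomial in $x$, $\ell_j$ has degree $\Usf$ and its leading coefficient is the nonzero constant $-\alpha_j$. So each $f\in\Pc$ has a unique remainder $\sum_{\mv}h_{\mv}(x)\yv^{\mv}$ modulo $\ell_j$ with all $\deg h_{\mv}<\Usf$. Define
\begin{align}
\Phi_j(f)=\big(h_{\mv}\bmod p_{j,r_{\mv}}:\ |\mv|\leq\Ksf-\Ssf\big).
\end{align}
The map $\Phi_j$ is linear and vanishes on multiples of $\ell_j$. User $j\in\Uc_1$ sends
\begin{align}
Y_j^{\Uc_1}=\Phi_j\Big(\sum_{k\in\Uc_1}M_k\Big). \label{eq:Y}
\end{align}
It can compute this from its own keys, since $\ell_j$ divides $g_{\Vc}$ whenever $j\notin\Vc$. By~\eqref{eq:P0}, the message consists of $\Dsf$ symbols of $\F$, which gives $\Rsf_2=1/\Usf$.

The next lemma is proved in Appendix~\ref{app:inj}.

\begin{lem}
\label{lem:inj}
If $f\in\Pc_0$ and $\Phi_j(f)=0$ for $\Usf$ distinct users $j$, then $f=0$.
\end{lem}

{\it Decodability.} By~\eqref{eq:X} and~\eqref{eq:Y},
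\begin{align}
\Phi_j(\Sigma_{\Uc_1})+Y_j^{\Uc_1}=\Phi_j\Big(\sum_{k\in\Uc_1}X_k\Big). \label{eq:identity}
\end{align}
The server therefore knows $\Phi_j(\Sigma_{\Uc_1})$ for every $j\in\Uc_2$. By linearity and Lemma~\ref{lem:inj}, these values determine $\Sigma_{\Uc_1}\in\Pc_0$. This proves~\eqref{eq:dec}.

{\it Security.} The masks are uniform on $\Pc$ and use disjoint sets of sub-keys, so they are independent of one another and of the inputs. Hence $X_{[\Ksf]}$ is independent of $(W_1,\ldots,W_{\Ksf})$. It remains so given $\Sigma_{\Uc_1}$, which is a function of the inputs. By~\eqref{eq:identity}, every $Y_j^{\Uc_1}$ is a function of $X_{[\Ksf]}$ and $\Sigma_{\Uc_1}$. This proves~\eqref{eq:sec} and completes the proof of Theorem~\ref{thm:main}.

\begin{rem}
Each key has $\Ssf\Lsf/\Dsf$ symbols of $\F_{\qsf}$, as in~\cite{source}. If $\Usf$ divides $\qsf-1$ and $\qsf>\Ksf\Usf$, no field extension is needed and $\Lsf=\Usf\Dsf$. Indeed, for a primitive element $\gamma$ of $\F_{\qsf}$, the elements $\alpha_j=\gamma^{j\Usf}$ with $j\in[\Ksf]$ are distinct, and $1-\alpha_jx^{\Usf}=\prod_{\omega^{\Usf}=1}(1-\omega\gamma^jx)$ splits over $\F_{\qsf}$.
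\hfill$\square$
\end{rem}

\section{Conclusions}
\label{sec:conclusion}
We gave a short proof of the capacity theorem of~\cite{source} for secure aggregation with uncoded groupwise keys and user dropouts. The simplification comes from using products of affine forms as the coefficients of the keys. The products available to a user form a basis, which hides its input. The products unavailable to it have a common factor, which lets it compute its second-round message. We did not consider collusion or attempt to reduce the size of the keys.

\appendices
\section{Proof of Lemma~\ref{lem:basis}}
\label{app:basis}
The space has dimension $\Nsf$ and contains every $g_{\Vc}$, so it suffices to prove linear independence. For a group $\Vc$ containing $k$, define the point $\cv_{\Vc}=(c_1,\ldots,c_{\Ssf-1})$ by
\begin{align*}
1-c_1z-\cdots-c_{\Ssf-1}z^{\Ssf-1}=\prod_{i\in\Vc\setminus\{k\}}(1-z/\alpha_i).
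\end{align*}
Setting $z=\alpha_j$ shows that $\ell_j(\cv_{\Vc})=0$ exactly when $j\in\Vc\setminus\{k\}$. For any group $\Vc'$ containing $k$, it follows that $g_{\Vc'}(\cv_{\Vc})\neq0$ exactly when $\Vc\setminus\{k\}\subseteq\Vc'$, that is, when $\Vc'=\Vc$. Evaluating a linear relation among these polynomials at $\cv_{\Vc}$ thus shows that the coefficient of $g_{\Vc}$ is zero.
\hfill$\square$

\section{Proof of Lemma~\ref{lem:inj}}
\label{app:inj}
Suppose that $f=\sum_{\nv}f_{\nv}(x)\yv^{\nv}\neq0$, and choose $\mv$ with $f_{\mv}\neq0$ and $|\mv|$ as small as possible. Reduction modulo $\ell_j$ repeatedly replaces $x^{\Usf}$ by $1/\alpha_j$ plus a homogeneous linear form in $\yv$. It therefore turns $f_{\nv}(x)\yv^{\nv}$ into
\begin{align*}
\big(f_{\nv}\bmod(1-\alpha_jx^{\Usf})\big)\,\yv^{\nv}+\big(\text{terms of degree greater than $|\nv|$ in $\yv$}\big).
\end{align*}
By the choice of $\mv$, the coefficient of $\yv^{\mv}$ in the remainder of $f$ is $h_{\mv}=f_{\mv}\bmod(1-\alpha_jx^{\Usf})$. If $\Phi_j(f)=0$, then $p_{j,r_{\mv}}$ divides both $h_{\mv}$ and $1-\alpha_jx^{\Usf}$, so it divides $f_{\mv}$. Thus the nonzero polynomial $f_{\mv}$ has $\Usf$ pairwise coprime divisors of degree $r_{\mv}$. This contradicts the bound $\deg f_{\mv}<\Usf r_{\mv}$ in~\eqref{eq:P0}.
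\hfill$\square$

\end{document}
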